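# The Exact Small-Perturbation Limit of Adversarial Robustness in Compressed Sensing of I.I.D. Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a reconstruction network minimizes the expected error under a worst-case perturbation of each measurement vector. We determine the optimum of this objective over all reconstruction maps, to leading order in the perturbation size. The signals have i.i.d. entries, nonzero with probability $d$, and the nonzero values have a bounded, sub-Gaussian density. The sampling rate is $\alpha\in(d,1)$. The dimension tends to infinity first, and the perturbation size then tends to zero.

For matrices satisfying an incoherence condition, which we call flatness, the optimal amplification factor is an explicit function of $d$ and the singular values. This covers Gaussian matrices, random rows of the DCT and deterministic equiangular tight frames. The factor is approached by ReLU networks whose error on clean data vanishes, although we give no efficient construction of them. We also show that no matrix of operator norm at most one admits a factor below $1/\sin(\arcsin\sqrt\alpha-\arcsin\sqrt d)$. Every flat matrix with orthonormal rows attains this value.

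## 1. Introduction

Small, deliberately chosen perturbations can ruin the output of an image reconstruction network (Antun et al., 2020). Classical methods can be similarly sensitive (Darestani et al., 2021; Genzel et al., 2023). It is therefore natural to ask how much of the sensitivity can be removed by training, and how much is imposed by the measurements.

Raj, Bresler and Li (2020) proposed min-max training against perturbations of the measurements $y=Ax$. They evaluated it by the worst-case squared error for each signal, averaged over signals. Their theorem treats a linear reconstruction map and one perturbation shared by all signals, and shows that the solution filters the singular values of $A$. For nonlinear networks, their experiments suggest that robustness depends on the conditioning of $A$. Later explicit solutions also concern linear maps (Krainovic et al., 2023; Burger et al., 2025). In compressive sensing (CS), however, a linear map cannot recover the signal even from clean data.

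We solve the nonlinear problem, with a separate perturbation for each signal, for i.i.d. sparse signals in high dimension and to leading order for small perturbations. For flat matrices, defined below, Theorem 1 gives the optimal amplification factor in terms of the singular values. It equals the factor of least squares on the true support, although the support is unknown and the adversary may try to disguise it. Theorem 2 optimizes over all matrices of operator norm at most one as well.

The closest earlier result is that of Wu and Verdú (2012, Theorem 6). They showed that, at every rate above $d$, suitable matrices admit decoders with a dimension-free Lipschitz constant. Their bound is exponential in $1/(\alpha-d)$. We find the exact small-perturbation factor, which is of order $1/(\alpha-d)$, but make no claim about the best global Lipschitz constant. Our use of Kirszbraun's theorem follows theirs.

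Guarantees based on the restricted isometry property (Candès et al., 2006) hold for all sparse signals, but require more measurements. That property also fails for some of our matrices. Coherence-based guarantees for random signals lose logarithmic factors in the sparsity (Tropp, 2008; Barg et al., 2015). The universality theorem of Dudeja et al. (2024) concerns regularized least squares under random noise.

The spectral quantity in our answer is classical. It is the lower edge of a free compression (Nica and Speicher, 1996), and for orthonormal rows it is the lower edge of the MANOVA law (Wachter, 1980). Haikin et al. (2017) observed this law in random subsets of deterministic frames and suggested that such frames are optimal. Weak convergence to the law was proved in various settings by Farrell (2011), Magsino et al. (2021) and Kunisky (2023). Our contribution is to identify this edge with the value of the adversarial reconstruction problem. The spectral facts needed for this are proved in the appendix.

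## 2. Proposed Method

### 2.1 Problem Formulation

Throughout, $x\in\mathbb R^n$ has i.i.d. entries. Each is zero with probability $1-d$, where $0<d<1$, and is otherwise drawn from a fixed sub-Gaussian distribution with a bounded density. The Bernoulli–Gaussian model is an example.

Write $S$ for the support of $x$. For $A\in\mathbb R^{m\times n}$, put $M=A^TA$. The symbols $A_S$, $M_S$ and $v_S$ denote a column submatrix, a principal submatrix and a restricted vector. Unmarked norms are Euclidean or operator norms.

### 2.2 Robustness Metric

We use the metric of Raj et al., normalized per coordinate:

$$\rho(f,A,\epsilon)=\frac1n\,\mathbb E\sup_{\|\delta\|\le\epsilon\sqrt n}\|f(Ax+\delta)-x\|^2 .\tag{1}$$

The adversary knows $x$, $A$ and $f$. Replacing $Ax+\delta$ by $A(x+\delta)$ gives the signal-space metric $\rho_{\rm sig}$, which corresponds to the attacks of Antun et al. The infima over Borel maps $f$ are denoted by $\rho^*(A,\epsilon)$ and $\rho^*_{\rm sig}(A,\epsilon)$.

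### 2.3 Flat Measurement Matrices

Consider a sequence $A_n$ of bounded operator norm such that the eigenvalue distribution of $M_n$ converges to a law $\nu$. Set

$$\alpha=1-\nu(\{0\}),\qquad G(\omega)=\int\frac{\nu(dt)}{t+\omega}.$$

The sequence is **flat** if, for every rational $\omega>0$, the matrix $R_0=(M_n+\omega I)^{-1}$ satisfies

$$\max_i|(R_0)_{ii}-G(\omega)|\to0,\qquad \sum_{i\ne j}(R_0)_{ij}^{100}=O(n^{-48}).\tag{2}$$

The second condition says that the off-diagonal entries are $O(n^{-1/2})$ on average. The exponent has not been optimized, and no randomness of $A_n$ is assumed.

### 2.4 Image Reconstruction

Suppose that $\mathcal N$ is a finite subset of the ball of radius $C\sqrt n$ about the origin, and that

$$\|A(x'-x'')\|\ge\min\{\sqrt z\,\|x'-x''\|,\ c\sqrt n\}\qquad(x',x''\in\mathcal N).\tag{3}$$

Given $y$, consider the points $x'\in\mathcal N$ with $\|y-Ax'\|<c\sqrt n/2$. On these points the map $Ax'\mapsto x'$ is $z^{-1/2}$-Lipschitz. Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces without increasing its constant. Hence there is a point $\varphi(y)$ within $z^{-1/2}\|y-Ax'\|$ of every such $x'$. Projecting $\varphi(y)$ onto the ball preserves these bounds.

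Take a cube containing the $c\sqrt n$-neighborhood of $A\mathcal N$, and triangulate it with simplices of diameter at most one. Interpolate the vertex values of $\varphi$ linearly, and clip all inputs to the cube. The resulting map $f$ is continuous and affine on finitely many pieces, so it is a ReLU network (Arora et al., 2018). Its values lie in the ball. By convexity, for large $n$ and every $x'\in\mathcal N$,

$$\|y-Ax'\|\le c\sqrt n/3\quad\Longrightarrow\quad\|f(y)-x'\|\le z^{-1/2}(\|y-Ax'\|+1).\tag{4}$$

It remains to find a set $\mathcal N$ that approximates the signal and satisfies (3) with the largest possible $z$.

## 3. Theoretical Analysis

For $d<\alpha<1$, define

$$z(\omega)=\frac{1-d}{G(\omega)}-\omega,\qquad z_*=\max_{\omega>0}z(\omega)>0.\tag{5}$$

**Theorem 1 (a given matrix).** *Let the signal be as in Section 2.1, and let $A_n$ be flat with $d<\alpha<1$.*

*(i) For every $z\in(0,z_*)$ there are $\epsilon_0,C>0$ and ReLU networks $f_n$, not depending on $\epsilon$, such that*

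$$\limsup_{n\to\infty}\rho(f_n,A_n,\epsilon)\le\begin{cases}\epsilon^2/z,&0\le\epsilon\le\epsilon_0,\\ C\epsilon^2,&\epsilon>\epsilon_0.\end{cases}$$

*(ii) Conversely,*

$$\liminf_{\epsilon\downarrow0}\liminf_{n\to\infty}\ \rho^*(A_n,\epsilon)/\epsilon^2\ge1/z_* .$$

Thus the optimal amplification factor is $\kappa=z_*^{-1/2}$.

**Theorem 2 (all matrices).** *Let the signal be as in Section 2.1. Let $A_n\in\mathbb R^{m_n\times n}$ be arbitrary, with $m_n/n\to\alpha\in(d,1)$, and put*

$$\kappa_0(\alpha,d)=\frac1{\sqrt{\alpha(1-d)}-\sqrt{d(1-\alpha)}}=\frac1{\sin(\arcsin\sqrt\alpha-\arcsin\sqrt d)}.$$

*Then*

$$\liminf_{\epsilon\downarrow0}\liminf_{n\to\infty}\ \rho_{\rm sig}^*(A_n,\epsilon)/\epsilon^2\ge\kappa_0^2 .$$

*If $\|A_n\|\le1$, the same bound holds for $\rho^*$. For every flat sequence with orthonormal rows, both bounds are equalities, also with upper limits in place of lower limits.*

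The upper bounds rest on the following geometric statement.

**Theorem 3.** *Under the assumptions of Theorem 1, let $z\in(0,z_*)$. There are $c,C>0$ and finite sets $\mathcal N_n$ in the ball of radius $C\sqrt n$ that satisfy (3) and $\mathbb E\,\mathrm{dist}(x,\mathcal N_n)^2=o(n)$.*

*Proofs.* See Appendix A. ∎

Theorem 1(i) includes $\epsilon=0$. Consequently, the training objective $\rho(f,A,0)+\lambda\rho(f,A,\epsilon)$ of Raj et al. has optimal value $\lambda\kappa^2\epsilon^2$ to leading order, for every $\lambda>0$. At this order, robustness costs no accuracy on clean data.

A simple example shows why Theorem 3 is more than a statement about eigenvalues. Let $A=[I\ \ H]/\sqrt2$, where $H$ is the orthogonal Walsh–Hadamard matrix of order $m=4^j$. The kernel of $A$ contains vectors with only $2\sqrt m$ nonzero entries. Adding $o(n)$ well-chosen indices to any support therefore makes its columns dependent. Nevertheless, $A$ is flat (Section 4.2), and it attains the optimal factor $\sqrt2/(\sqrt{1-d}-\sqrt d)$ for every $d<1/2$. The proof must show that these dependencies cannot be exploited by the difference of two typical signals.

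## 4. Examples

### 4.1 Gaussian Measurement Matrix

Suppose that $M_n=O^TDO$, where $O$ is Haar orthogonal and independent of the diagonal matrix $D$. If $D$ has bounded norm and a limiting spectrum, the sequence is almost surely flat (Appendix A.7). This includes matrices with i.i.d. $N(0,1/m)$ entries.

The proofs identify $z_*$ with the limit in probability of $\lambda_{\min}(M_S)$. The classical limit of the smallest singular value of a Gaussian matrix then gives

$$\kappa=\frac1{1-\sqrt{d/\alpha}}.$$

After rescaling to operator norm one, the factor becomes $(1+\sqrt\alpha)/(\sqrt\alpha-\sqrt d)$.

### 4.2 Discrete Cosine Transform (DCT) and Deterministic Matrices

If $AA^T=I$, then $M$ is a projection and

$$R_0=\frac I\omega-\frac M{\omega(1+\omega)}.$$

Flatness therefore follows from $\max_i|M_{ii}-\alpha|\to0$ and $\max_{i\ne j}|M_{ij}|=O(n^{-1/2})$. These conditions hold for the example in Section 3, and for real equiangular tight frames scaled to have orthonormal rows. Keeping each row of the orthogonal DCT matrix independently with probability $\alpha$ also gives a flat sequence almost surely (Appendix A.7).

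With $u=1-\alpha+\omega$, formula (5) becomes

$$z(\omega)=\alpha+d-2\alpha d-d\,u-\frac{(1-d)\alpha(1-\alpha)}u .$$

Its maximum is $\kappa_0^{-2}$. For $\alpha=1/4$ and $d=1/10$, the optimal factor is about $4.99$. A Gaussian matrix of the same operator norm has factor about $8.16$.

### 4.3 Analysis with respect to Conditioning

Among flat sequences with the same $\alpha$ and the same mean column energy $\int t\,\nu(dt)$, equal nonzero singular values are best. Indeed, by Jensen's inequality they minimize $G(\omega)$ for every $\omega$.

The condition number alone does not determine robustness. Suppose that a flat matrix has $\alpha'n$ singular values equal to one, with $\alpha'>d$, and that its other nonzero singular values are arbitrarily small. Comparing the functions $G$ gives

$$\kappa_0(\alpha,d)\le\kappa\le\kappa_0(\alpha',d).$$

A nonlinear map can thus do without the weak directions, provided that the strong ones outnumber the nonzero entries of the signal.

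## 5. Conclusions

For i.i.d. sparse signals in high dimension, we have determined the leading small-perturbation term of the adversarial reconstruction error. For flat matrices it is given by (5). Over all matrices of operator norm at most one, its minimum is $\kappa_0^2\epsilon^2$.

These are information-theoretic limits. The networks are not claimed to have polynomial size or to be found by gradient training. The proof gives a small $\epsilon_0$, and the exact error at larger perturbations is not determined here.

## A. Appendix

### A.1 Conventions and Tools

"Whp" means with probability $1-o(1)$ as $n\to\infty$, with all other parameters fixed. Constants $c,C$ may change from line to line. A scalar added to a matrix stands for that multiple of $I$. In Theorems 1 and 3, we rescale by a rational number so that $\|A_n\|\le1$.

We use the standard Chernoff, sub-Gaussian and bounded-differences inequalities, as well as the following results.

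- **Talagrand (1995).** Let $S$ be a random set with independent membership indicators, and let $\mathcal A$ be a family of sets. Except with probability at most $e^{-t^2/4}/\mathbb P(S\in\mathcal A)$, the following holds: for every nonnegative vector $c$, some $S^*\in\mathcal A$ satisfies $\sum_{i\in S\triangle S^*}c_i\le t\|c\|$.
- **Rosenthal (1970).** Independent centered variables satisfy $\mathbb E(\sum X_j)^{100}\le C(\sum\mathbb EX_j^2)^{50}+C\sum\mathbb EX_j^{100}$.
- **Freedman (1975), in its continuous-time form.** Consider a martingale started at zero, with jumps at most $a$ and predictable quadratic variation at most $V$. Its modulus ever exceeds $t$ with probability at most $2e^{-t^2/(2V+2at)}$.

Since $\nu$ is not a point mass, Cauchy–Schwarz gives $2G'^2<GG''$. Hence $z(\omega)$ is strictly concave. It starts at zero with slope $(1-d)/(1-\alpha)-1>0$ and tends to $-\infty$. It therefore has a unique maximizer $\omega_*>0$, and $z'(\omega)<0$ for $\omega>\omega_*$.

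### A.2 Restriction to a Random Support

The next proof combines a moving barrier, in the spirit of Batson et al. (2012), with a resolvent martingale, in the spirit of von Soosten and Warzel (2019).

**Lemma 1.** *Let $A_n$ be flat with $d<\alpha<1$. Fix a rational $\omega>\omega_*$ and write $G=G(\omega)$. There is a random matrix $R\succeq0$, defined jointly with $S$ and independently of the nonzero values of $x$, with the following properties.*

*(a) $\mathbb ER=R_0$.*

*(b) Whp, $R$ equals $(M_S-Z)^{-1}$ on $S\times S$ and zero elsewhere, where $Z$ is diagonal. Moreover, $Z_{ii}=z(\omega)+o(1)$ and $R_{ii}=G/d+o(1)$ uniformly on $S$.*

*(c) Whp, $M_S\succeq z_*-o(1)$ and $\|R\|\le C$.*

*(d) With probability at least $0.9$,*

$$F(R):=\sum_{i\ne j}\big(R_{ij}^{100}+(MR)_{ij}^{100}\big)\le Cn^{-48}.$$

*Proof.* Delete each index at an independent exponential time of rate one. The survivors $S_t$ at time $T=\log(1/d)$ have the law of $S$. Put $R_t=(M_{S_t}-Z_t)^{-1}$, extended by zero, where

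$$Z_0=-\omega I,\qquad \dot Z_{ll}=1/R_{ll}\quad(l\in S_t).$$

Write $r_l$ for the $l$th column of $R_t$, and put $\Gamma_l=r_lr_l^T/R_{ll}$. Deleting $l$ changes $R$ by $-\Gamma_l$, by the Schur complement formula. Between deletions, $\dot R=\sum_{l\in S_t}\Gamma_l$. The generator of the process is therefore

$$\mathcal L\Phi(R)=\sum_{l\in S_t}\big[\Phi(R-\Gamma_l)-\Phi(R)+D\Phi(R)\Gamma_l\big].\tag{6}$$

As long as $R_t$ stays bounded, it is positive definite on $S_t$, with $R_{ll}\ge1/(1+\omega)$.

Let $K$ be a constant chosen below. Let $\tau$ be the first time at which one of the inequalities

$$\max_i(R^2)_{ii}<K,\qquad \operatorname{tr}R^3<n^{1.2},\qquad F(R)<n^{-47}\tag{7}$$

fails. The matrix in the lemma is $R_{T\wedge\tau}$. Since (6) vanishes on linear functions, (a) holds. We now show that $\tau>T$ whp.

*The last two conditions in (7).* Before $\tau$,

$$\mathcal L\operatorname{tr}R^3\le3\sum_{l\in S_t}(R^2)_{ll}(R^3)_{ll}/R_{ll}^2\le C\operatorname{tr}R^3 .$$

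Let $Y$ be either $R$ or $MR$, and let $i\ne j$. Deleting $l$ changes $Y_{ij}$ by $-\Delta$, where $\Delta=Y_{il}R_{lj}/R_{ll}$. This contributes at most $C(Y_{ij}^{98}\Delta^2+\Delta^{100})$ to $\mathcal LF$.

For $l\notin\{i,j\}$, the contribution is at most $C(Y_{ij}^{100}+Y_{il}^{100})R_{lj}^2$. For $l\in\{i,j\}$, it is at most $C(Y_{ij}^{100}+R_{ij}^{100})$, because $|Y_{ii}|\le\sqrt K$. Summing and using $(R^2)_{ll}\le K$ gives $\mathcal LF\le CF$.

Initially $F=O(n^{-48})$, by (2) and $MR_0=I-\omega R_0$. Grönwall's inequality gives $\mathbb EF\le Cn^{-48}$ and $\mathbb E\operatorname{tr}R^3\le Cn$ at time $T\wedge\tau$. By Markov's inequality, (d) holds, and whp neither condition causes the stop.

*The first condition in (7).* Put $g_i=R_{ii}$ and $h_i=(R^2)_{ii}$. While $i$ survives,

$$dg_i=g_i\,dt+dN_i,\qquad dh_i=\Big(2h_i+\sum_{l\in S_t\setminus\{i\}}R_{il}^2\,\frac{h_l}{g_l^2}\Big)dt+dN_i' .$$

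Here $N_i,N_i'$ are the compensated sums of the jumps caused by deleting indices $l\ne i$, stopped at $\tau$ or when $i$ is deleted.

Before $\tau$, off-diagonal entries of $R$ are at most $n^{-0.47}$ in modulus, and $\|R\|\le n^{0.4}$. The jump caused by $l$ is thus at most $Cn^{-0.47}(|(R^2)_{il}|+|R_{il}|)$. The sum of the squares of these bounds is at most $Cn^{-0.14}$. By Freedman's inequality, whp all these martingales stay below $n^{-0.05}$ in modulus up to time $T$. In particular, $g_i(t)=e^tG+o(1)$ uniformly, up to time $T\wedge\tau$.

The function $\omega\mapsto(R_0)_{ii}$ is convex, with derivative $-(R_0^2)_{ii}$. Hence (2) implies $h_i(0)=H+o(1)$ uniformly, where $H=-G'(\omega)$. Let $\bar u(t)=\max_{i\in S_t}e^{-2t}h_i/G^2$. Since $\sum_{l\ne i}R_{il}^2=h_i-g_i^2$,

$$\bar u(t)\le H/G^2+o(1)+\int_0^t\bar u\,(\bar u-1)_+\,ds\qquad(t\le T\wedge\tau).$$

The solution of $u'=u(u-1)$ with $u(0)=H/G^2$ satisfies $1-1/u(t)=(1-G^2/H)e^t$. It is finite on $[0,T]$ exactly when $(1-d)H/G^2<1$, which is the condition $z'(\omega)<0$. Choose $K=2G^2u(T)/d^2$. By comparison, $\bar u\le u+o(1)$, so whp the first condition does not cause the stop either.

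On the event $\tau>T$, we have $R_{ii}=G/d+o(1)$ and

$$Z_{ii}=-\omega+\int_0^T\frac{dt}{g_i}=z(\omega)+o(1).$$

This proves (b). It also gives $M_S\succ Z$ for every rational $\omega>\omega_*$. Letting $\omega\downarrow\omega_*$ proves the first part of (c). The second part follows because $z(\omega)<z_*$. ∎

### A.3 Distant Signals

**Lemma 2.** *Under the assumptions of Theorem 1, let $\theta_0>0$. There are $c>0$ and a set of signals of probability $1-o(1)$ on which*

$$\|A(x-x')\|\le c\sqrt n\quad\Longrightarrow\quad\|x-x'\|^2\le\theta_0n .$$

*Proof.* Put $z_0=z_*/2$, and let $\Pi_S$ project onto the range of $A_S$. Whp,

$$\big||S|-dn\big|\le n^{2/3},\qquad M_S\succeq z_0,\qquad \sum_ix_i^4\le Cn .$$

Adding a given index to a set multiplies its probability by $d/(1-d)$. So the expected number of $j\notin S$ for which $M_{S\cup\{j\}}\succeq z_0$ fails is $o(n)$. Whp, all but $o(n)$ indices $j\notin S$ therefore satisfy $\|\Pi_S^\perp Ae_j\|^2\ge z_0$.

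Fix such a support $S$ and a small $\beta>0$. Consider any $S'$ with $|S'|\le|S|+2n^{2/3}$ and $|S'\setminus S|\ge\beta n$. Then

$$\|\Pi_{S'}^\perp\Pi_S\|_F^2=|S|-\operatorname{tr}\Pi_S\Pi_{S'}\ge\|\Pi_S^\perp\Pi_{S'}\|_F^2-o(n)\ge\|\Pi_S^\perp A_{S'}\|_F^2-o(n)\ge z_0\beta n-o(n).$$

Since $A_SA_S^T\succeq z_0\Pi_S$, the contraction $B=\Pi_{S'}^\perp A_S$ has $\|B\|_F^2\ge2c_1n$, where $c_1=z_0^2\beta/4$. At least $r=\lceil c_1n\rceil$ of its singular values are therefore at least $\sqrt{c_1}$. Let the rows of $V$ be $r$ corresponding right singular vectors.

By Cauchy–Binet, some $r\times r$ minor of $V$ has modulus at least $2^{-n/2}$. Conditioning on the other coordinates shows that $Vx_S$ has density at most $2^{n/2}C^r$. The volume bound for an $r$-dimensional ball gives

$$\mathbb P\big(\|Bx_S\|\le c\sqrt n\ \big|\ S\big)\le2^{n/2}(Cc/c_1)^r\le4^{-n}$$

for small $c$. By a union bound, whp $\|\Pi_{S'}^\perp Ax\|>c\sqrt n$ for all these $S'$.

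Now let $x,x'$ both have the above properties, with supports $S,S'$. Suppose that $v=x-x'$ satisfies $\|Av\|\le c\sqrt n$. Since $\Pi_{S'}^\perp Ax=\Pi_{S'}^\perp Av$, we must have $|S'\setminus S|<\beta n$. The fourth-moment bound gives $\|v_{S^c}\|^2\le C\sqrt\beta\,n$. Also, $\sqrt{z_0}\|v_S\|\le c\sqrt n+\|v_{S^c}\|$. Choose first $\beta$ and then $c$ small enough. ∎

### A.4 Nearby Signals

We first need a covering estimate. It is a version of Maurey's empirical method, as used in CS by Rudelson and Vershynin (2008).

**Lemma 3.** *Let $K\in\mathbb R^{n\times n}$ satisfy $\sum_{i,j}K_{ij}^{100}\le C_0n^{-48}$. Let $\theta$ be small in terms of $C_0$, let $b\in[\theta^{1/2},1]$, and let $n$ be large. The set $\{u:\|u\|_1\le\theta^{0.65}n\}$ can be divided into at most $\exp(\theta^{1.1}n/b^2)$ classes so that, within a class,*

$$K(u-u')=\zeta'+\zeta'',\qquad\|\zeta'\|_\infty\le b,\qquad\|\zeta''\|^2\le\theta^3n .$$

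*Proof.* Put $\ell=\theta^{0.65}n$ and $U=b^2\theta^{-0.55}$. Round each $u_j$, independently and without bias, to an adjacent multiple $\tilde u_j$ of $U$. Then $\mathbb E\|\tilde u\|_1\le\ell$, and the variances satisfy $\sigma_j^2\le U^2$ and $\sum_j\sigma_j^2\le U\ell$.

Let $\zeta=K(\tilde u-u)$. Jensen's inequality gives $(\sum_jK_{ij}^2\sigma_j^2)^{50}\le(U\ell)^{49}U^2\sum_jK_{ij}^{100}$. Since $U\le\ell$, Rosenthal's inequality yields

$$\mathbb E\|\zeta\|_{100}^{100}\le C(U\ell)^{49}U^2n^{-48}=Cb^{102}\theta^{3.8}n .$$

Choose an outcome in which $\|\tilde u\|_1$ and $\|\zeta\|_{100}^{100}$ are at most three times these bounds on their means. The entries of $\zeta$ exceeding $b/2$ in modulus then have squared sum at most $C\theta^{3.8}n\le\theta^3n/4$.

Classify $u$ by the chosen $\tilde u$. The integer vector $\tilde u/U$ has $\ell_1$ norm at most $N=3\theta^{1.2}n/b^2$. There are at most $\exp(CN\log(1/\theta))$ such vectors, which is within the stated bound. ∎

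**Lemma 4.** *Under the assumptions of Theorem 1, let $z\in(0,z_*)$. Fix a rational $\omega>\omega_*$ with $\bar z:=z(\omega)>z$. Let $\Omega$ be the event in Lemma 1(b)–(d). There is $\theta_0>0$ such that, for each fixed $\theta\le\theta_0$, some event $\Omega_\theta\subset\Omega$ has $\mathbb P(\Omega\setminus\Omega_\theta)=o(1)$ and the following property. For any two outcomes $(x,R),(x',R')\in\Omega_\theta$, the difference $v=x-x'$ satisfies*

$$\theta n/2\le\|v\|^2\le\theta n\quad\Longrightarrow\quad\|Av\|^2\ge z\|v\|^2 .$$

*Proof.* Write $q(y)=\langle y,(M-\bar z)y\rangle$, and fix a small $\eta>0$. We will prove $q(v)\ge-C\eta\theta n$. All constants in this proof are independent of $\eta$ and $\theta$, so this suffices. We take $\theta$ small in terms of $\eta$, and then $n$ large.

Put $L=\lceil\eta^{-2}\rceil$, $\gamma=1/(100(L+1))$ and $a_k=\theta^{k\gamma}$ for $1\le k\le L+1$. Thus $a_k\ge\theta^{0.01}$. For $k\le L$, let $s_k=\theta n/a_k^2$ and

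$$\mathcal W_k=\{w\in(\theta\mathbb Z)^n:\ \|w\|^2\le\theta n,\ |\operatorname{supp}w|\le s_k\}.$$

These vectors satisfy $\|w\|_1\le\theta n/a_k$. Counting supports and values gives $\log|\mathcal W_k|\le Cs_k\log(1/\theta)$.

The event $\Omega_\theta$ requires that at most $C\theta^{1/3}n$ entries satisfy $0<|x_i|\le\theta^{1/3}$, which holds whp. It also requires the three events constructed in Steps 1–3.

**Step 1: linear tests.** Let $K_0$ be the off-diagonal part of $R_0$. For $w\in\mathcal W_k$, let $\phi_w$ be $K_0w$ soft-thresholded at level $\eta a_k$. Then

$$\|\phi_w\|^2\le C\theta n,\qquad|\operatorname{supp}\phi_w|\le\frac{C\theta n}{(\eta a_k)^2},\qquad\|\phi_w\|_1\le\frac{C\theta n}{\eta a_k}.$$

Apply Lemma 3 with $b=\theta^{0.02}$. Soft thresholding is 1-Lipschitz, so two members of $\mathcal W_k$ in the same class satisfy

$$\|\phi_w-\phi_{w'}\|\le Cb\sqrt{\theta n}/(\eta a_k)+\sqrt{\theta^3n}\le\eta\sqrt{\theta n}.$$

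Choose one representative from $\mathcal W_k$ in each class that meets it. There are at most $\exp(\theta^{1.06}n)$ representatives. For each, the bound $|\langle x-\mathbb Ex,\phi_w\rangle|\le\eta\theta n$ fails with probability at most $2e^{-c\eta^2\theta n}$. So whp all these bounds hold.

If they hold for both $x$ and $x'$, and $\|v\|^2\le\theta n$, then

$$|\langle v,\phi_w\rangle|\le3\eta\theta n\qquad\text{for all }w\in\mathcal W_k .\tag{8}$$

**Step 2: a sparse vector plus a spread vector on $S$.** Fix constants $C_1,C_2$, to be supplied by Step 4. Call $w\in\mathcal W_k$ *balanced* if

$$\langle w,R_0w\rangle\le G\|w\|^2+C_1\eta\theta n .$$

We claim that whp

$$q(w+\psi)\ge-C\eta\theta n\tag{9}$$

for every balanced $w\in\mathcal W_k$ and every $\psi$ supported on $S\setminus\operatorname{supp}w$ with $\|\psi\|_\infty\le2a_{k+1}$ and $\|\psi\|^2\le C_2\theta n$.

Fix a balanced $w$, and put $u=(M+\omega-1/G)w$. Expanding gives

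$$q(w)-\langle u,R_0u\rangle=\Big(\frac2G-\omega-\bar z\Big)\|w\|^2-\frac{\langle w,R_0w\rangle}{G^2}\ge\frac dG\|w\|^2-C\eta\theta n .\tag{10}$$

By Lemma 1(a) and Markov's inequality, $\langle u,Ru\rangle\le\langle u,R_0u\rangle+\eta\theta n$ with probability at least $c\eta$. Suppose that this and Lemma 1(b) both hold. For every $\psi$ supported on $S\setminus\operatorname{supp}w$ with $\|\psi\|^2\le C_2\theta n$, completing the square gives

$$q(w+\psi)=q(w)+2\langle u,\psi\rangle+q(\psi)\ge q(w)-\langle u,Ru\rangle-o(n)\ge-C\eta\theta n .$$

Let $\mathcal A_w$ be the family of supports for which this final bound holds for all such $\psi$. It has probability at least $c\eta-o(1)$, uniformly in $w$.

Apply Talagrand's inequality with $t=\eta^2\sqrt{\theta n}/a_{k+1}$. For small $\theta$, the quantity $t^2=\eta^4\theta^{-2\gamma}s_k$ exceeds $8\log|\mathcal W_k|$. So whp its conclusion holds for all the families $\mathcal A_w$ at once.

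Given $\psi$ as in the claim, use the weights $\psi_i^2$, whose Euclidean norm is at most $Ca_{k+1}\sqrt{\theta n}$. We obtain $S^*\in\mathcal A_w$ with $\|\psi-\psi_{S^*}\|^2\le C\eta^2\theta n$. Replacing $\psi$ by $\psi_{S^*}$ changes $q(w+\psi)$ by at most $C\eta\theta n$. This proves (9).

**Step 3: small nonzero entries.** Let $J(x)=\{i:0<|x_i|\le\theta^\gamma\}$. Let $K$ be the off-diagonal part of either $R$ or $MR$. We claim that, whp on $\Omega$,

$$\|(K\chi)_T\|\le\eta\sqrt{\theta n}\qquad\text{whenever }|T|\le\theta^{0.3}n .\tag{11}$$

Here $\chi$ is any vector supported on $J(x)$ with $\|\chi\|^2\le\theta n$ whose nonzero entries have modulus in $[\theta^{0.4},1]$.

Condition on $S$ and $R$. On $\Omega$, the matrix $K$ has bounded norm and satisfies the hypothesis of Lemma 3. Indices belong to $J(x)$ independently, each with probability at most $C\theta^\gamma$.

It suffices to bound $|\langle K^Tu,\chi\rangle|$ by $\eta\theta n$ when $\|u\|^2\le\theta n$ and $\|u\|_1\le\theta^{0.65}n$. Split $\chi$ into $O(\log(1/\theta))$ pieces $\chi_b$, with nonzero entries of modulus in $(b/2,b]$, for dyadic $b\in[\theta^{0.4},1]$. Then $\|\chi_b\|_1\le2\theta n/b$.

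Put $\beta=\theta^{\gamma/5}$, and apply Lemma 3 to $K^T$ at level $\beta b$. In each class that contains a vector $u$ as above, choose one such vector $u^*$. The set $\Gamma=\{i:|(K^Tu^*)_i|>\beta b\}$ has size at most $C\theta n/(\beta b)^2$.

With $t=\beta^2\theta n/b^2$, we have $\mathbb E|\Gamma\cap J(x)|\le C\beta t$. Hence $|\Gamma\cap J(x)|>t$ with probability at most $e^{-t}$. There are at most $\exp(\theta^{0.1}\beta^{-4}t)\le e^{t/2}$ classes, so whp this happens for none of them. In that case,

$$|\langle K^Tu,\chi_b\rangle|\le2\beta b\|\chi_b\|_1+\theta^2n+b\sqrt t\,\|K^Tu^*\|\le C\beta\theta n .$$

Summing over $b$ proves (11).

**Step 4: combining the estimates.** Take two outcomes in $\Omega_\theta$, with supports $S,S'$ and $\|v\|^2\le\theta n$. At most $\theta^{1/3}n$ entries of $v$ exceed $\theta^{1/3}$ in modulus. Together with the first requirement of $\Omega_\theta$, this gives $|S\triangle S'|\le C\theta^{1/3}n$.

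By the pigeonhole principle, there is $k\le L$ such that the entries with $a_{k+1}<|v_i|\le a_k$ have squared sum at most $\eta^2\theta n$. Write $v=w+\psi+\chi+e$, where:

- $w\in\mathcal W_k$ consists of the entries with $|v_i|>a_k$, rounded toward zero to $\theta\mathbb Z$;
- $\psi$ consists of the entries in $S$ with $|v_i|\le a_{k+1}$;
- $\chi$ consists of the entries outside $S$ with $\theta^{0.4}\le|v_i|\le a_{k+1}$.

Outside $S$ we have $v_i=-x_i'$, so $\chi$ is supported on $J(x')$. The remainder satisfies

$$\|e\|^2\le(\eta^2\theta+\theta^2+C\theta^{0.8+1/3})n\le2\eta^2\theta n .$$

First we show that $w$ is balanced. By (8),

$$\langle w,K_0w\rangle\le\eta a_k\|w\|_1+|\langle v,\phi_w\rangle|+\|e\|\|\phi_w\|+a_{k+1}\|\phi_w\|_1\le C\eta\theta n .$$

The diagonal of $R_0$ is $G+o(1)$, so $w$ is balanced for a suitable fixed $C_1$.

Next we remove $\chi$. Put $\mu=d/G$ and $h=\mu R'\chi$. By Lemma 1(b), up to errors of norm $o(\sqrt n)$,

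$$h=\chi+\xi,\qquad\big((M-\bar z)h\big)_{S'}=\mu\chi .$$

Here $\xi$ is $\mu$ times the off-diagonal part of $R'$ applied to $\chi$. Both $h$ and $\xi$ are supported on $S'$ and have norm at most $C\sqrt{\theta n}$.

Apply (11) for the outcome $(x',R')$, with $T=S\triangle S'$. It bounds both $\xi$ on $\operatorname{supp}\chi$ and $(M-\bar z)h$ on $S\setminus S'$ by $C\eta\sqrt{\theta n}$ in norm. Since $v$ is supported on $S\cup S'$, the quantities $\langle(M-\bar z)h,v\rangle$ and $q(h)$ both equal $\mu\|\chi\|^2+O(\eta\theta n)$. Therefore

$$q(v)=q(v-h)+\mu\|\chi\|^2+O(\eta\theta n).\tag{12}$$

Finally, let

$$T=(S'\setminus S)\cup\operatorname{supp}w\cup\{i:|\xi_i|>a_{k+1}\}.$$

This set has size at most $C\theta^{1/3}n\le\theta^{0.3}n$, so (11) gives $\|\xi_T\|\le C\eta\sqrt{\theta n}$. Hence $v-h$ is within $C\eta\sqrt{\theta n}$ of $w+\tilde\psi$, where $\tilde\psi=\psi-\xi_{T^c}$.

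The vector $\tilde\psi$ is supported on $S\setminus\operatorname{supp}w$. It satisfies $\|\tilde\psi\|_\infty\le2a_{k+1}$ and $\|\tilde\psi\|^2\le C_2\theta n$ for a suitable fixed $C_2$. Thus (9) gives $q(v-h)\ge-C\eta\theta n$, and (12) completes the proof. ∎

### A.5 Upper Bounds

**Proof of Theorem 3.** Take $\theta_0$ from Lemma 4, and then $c$ from Lemma 2. Let $j_n\to\infty$ slowly. Intersect the events $\Omega_{\theta_02^{-j}}$ for $0\le j\le j_n$, the event of Lemma 2, and the events $\|x\|\le C\sqrt n$ and $\|x\|_\infty\le\log n$. The intersection has probability at least $0.9-o(1)$.

Let $\mathcal G_n$ be the set of signals for which this intersection has positive conditional probability. Let $\mathcal N_n\subset\mathcal G_n$ be a maximal set with pairwise squared distances at least $\theta_02^{-j_n}n$. It is finite because it is bounded. Lemma 2 gives (3) for pairs at squared distance above $\theta_0n$, and Lemma 4 gives it for all other pairs.

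For large $n$, $\mathbb P(\mathcal G_n)\ge1/2$. By bounded differences, whp $x$ differs from some member of $\mathcal G_n$ in at most $n^{2/3}$ coordinates. The bounds on the entries and the maximality of $\mathcal N_n$ then show that $\mathrm{dist}(x,\mathcal N_n)^2/n\to0$ in probability. This quantity is at most $C(1+\|x\|^2/n)$, which is uniformly integrable. So it also tends to zero in expectation. ∎

**Proof of Theorem 1(i).** Build $f_n$ from $\mathcal N_n$ as in Section 2.4, and put $\epsilon_0=c/4$. Let $x'$ be a nearest point of $\mathcal N_n$ to $x$, and let $D=\|x-x'\|$.

If $\epsilon\le\epsilon_0$ and $D\le c\sqrt n/12$, then (4) gives, for every admissible $\delta$,

$$\|f_n(Ax+\delta)-x\|\le z^{-1/2}(\epsilon\sqrt n+D+1)+D .$$

In all cases the error is at most $\|x\|+C\sqrt n$. Since $\mathbb ED^2=o(n)$, the event $D>c\sqrt n/12$ contributes $o(1)$ to (1). This proves the first bound. The second follows because $\rho(f_n,A_n,\epsilon)$ is bounded uniformly in $n$ and $\epsilon$. ∎

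### A.6 Lower Bounds

Let $\#_z(B)$ be the number of eigenvalues of $B$ that are at most $z$.

**Lemma 5.** *Suppose that $\|A_n\|\le1$ and $\liminf_n\mathbb E\,\#_z(M_S)/n>0$. Let $z'>z>0$. For every sufficiently small $\epsilon$, there is a coupling of two copies $x,x'$ of the signal such that whp*

$$\|A(x-x')\|\le2\epsilon\sqrt n,\qquad\|x-x'\|\ge2\epsilon\sqrt{n/z'} .$$

*Consequently, $\liminf_n\rho^*(A_n,\epsilon)\ge\epsilon^2/z'$.*

*Proof.* By interlacing, changing the membership of one index in $S$ changes $\#_z(M_S)$ by at most one. So, for some $c>0$, whp there is a $\lfloor cn\rfloor$-dimensional space $E\subset\mathbb R^S$ on which $\|Av\|\le\sqrt z\|v\|$. Choose $E$ as a function of $S$, with $E=\{0\}$ otherwise.

Let $g$ be an independent standard Gaussian vector, and put $g'=g-2\Pi_Eg$, where $\Pi_E$ projects onto $E$. Then $g'$ is also standard Gaussian and independent of $S$.

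Divide the line into cells of length $\ell$. A nonzero signal value can be generated as $\Phi(k,U)$. Here $k$ is its cell index, $U$ is independent and uniform on $[0,1]$, and $\Phi(k,\cdot)$ is the conditional quantile function. Let $p$ be the density of the nonzero values and $p_\ell$ its cellwise average. Then

$$\mathbb E|\Phi(k,U)-\ell(k+U)|^2\le\ell\,\mathbb E|\Phi(k,U)-\ell(k+U)|\le\ell^2\|p-p_\ell\|_1=o(\ell^2)\qquad(\ell\to0).$$

Let $W(s)=\mathrm{dist}(s,2\mathbb Z)$, and let $t>0$. Since $W$ is even and periodic and $g_i$ is symmetric, $W(U+tg_i)$ is uniform on $[0,1]$. It equals $U+tg_i$ unless that number leaves $[0,1]$, and the two always differ by at most $2t|g_i|$. Their mean squared difference is therefore at most $Ct^3$.

Take independent pairs $(k_i,U_i)$. For $i\in S$, set

$$x_i=\Phi\big(k_i,W(U_i+tg_i)\big),\qquad x_i'=\Phi\big(k_i,W(U_i+tg_i')\big),$$

and let both vectors vanish outside $S$. Each has the law of the signal.

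Fix a small $\eta>0$, and take $t$ and then $\ell$ sufficiently small. Apply the law of large numbers to the approximation errors of each copy separately. Whp,

$$\|x-x'-2\ell t\,\Pi_Eg\|\le2\eta\ell t\sqrt{cn},\qquad\|\Pi_Eg\|=(1+o(1))\sqrt{cn}.$$

Choose $\ell$ so that $\epsilon=\ell t\sqrt c\,(\sqrt z+2\eta)$. Both claimed bounds follow when $\eta$ is small in terms of $z$ and $z'$.

On this event, $y=A(x+x')/2$ is an admissible perturbed measurement for both signals. For any $f$,

$$\|f(y)-x\|^2+\|f(y)-x'\|^2\ge\tfrac12\|x-x'\|^2\ge2\epsilon^2n/z' .$$

Taking expectations proves the last assertion. ∎

**Proof of Theorem 1(ii).** By Lemma 1, for every rational $\omega>\omega_*$,

$$n^{-1}\operatorname{tr}(M_S-z(\omega))^{-1}\to G(\omega)\quad\text{in probability}.$$

Suppose that $\mathbb E\,\#_z(M_S)=o(n)$ along a subsequence, for some $z>z_*$. By Lemma 1(c), the eigenvalues below $z$ contribute $o(1)$ to these normalized traces. Subtracting two of the traces gives, for rational $\omega_1,\omega_2>\omega_*$,

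$$|G(\omega_1)-G(\omega_2)|\le|z(\omega_1)-z(\omega_2)|/(z-z_*)^2 .$$

Divide by $|\omega_1-\omega_2|$ and let both points tend to $\omega_*$. Since $\omega_*$ maximizes $z(\cdot)$, we obtain $G'(\omega_*)=0$, which is false. Thus Lemma 5 applies for every $z>z_*$, and (ii) follows. ∎

**Proof of Theorem 2.** Let $P$ be an orthogonal projection of rank $m=m_n$ whose range contains the rows of $A$. We claim that

$$\liminf_n\mathbb E\,\#_{z_1}(P_S)/n>0\qquad\text{for every }z_1\in(\kappa_0^{-2},1).\tag{13}$$

Suppose instead that this ratio tends to zero along a subsequence. Take $z\in(\kappa_0^{-2},z_1)$ and $\zeta=z+\mathrm i\eta$ with $\eta>0$ small. Let $r_i$ be the $(i,i)$ entry of $(P_{S\cup\{i\}}-\zeta)^{-1}$. It is independent of whether $i\in S$. For $i\notin S$,

$$1/r_i=P_{ii}-\zeta-P_{iS}(P_S-\zeta)^{-1}P_{Si}.$$

Since $P^2=P$, we have $\sum_{i\notin S}P_{Si}P_{iS}=P_S-P_S^2$. Using $t-t^2=\zeta-\zeta^2+(t-\zeta)(1-t-\zeta)$ on each eigenvalue $t$ of $P_S$, we obtain

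$$\sum_{i\notin S}\frac1{r_i}+\zeta(1-\zeta)\sum_{i\in S}r_i=m-|S|-\zeta(n-2|S|).$$

For an independent uniform index $j$, this gives

$$\mathbb E\Big[\frac{1-d}{r_j}+d\,\zeta(1-\zeta)\,r_j\Big]=\frac mn-d-(1-2d)\zeta .\tag{14}$$

The number $r_j$ is the integral of $(t-\zeta)^{-1}$ against a probability measure on $[0,1]$. The expected mass that this measure gives to $[0,z_1]$ is $\mathbb E\,\#_{z_1}(P_S)/(dn)\to0$. So whp $r_j$ has argument $O(\eta)$. The real part of the bracket in (14) is then at least

$$(1-C\eta)\Big(\frac{1-d}{|r_j|}+d\,z(1-z)|r_j|\Big)\ge(1-C\eta)\,2\sqrt{d(1-d)z(1-z)} .$$

The bracket is always at most $C/\eta$ in modulus. Letting $n\to\infty$ and then $\eta\to0$ yields

$$\alpha\ge d+z-2dz+2\sqrt{d(1-d)z(1-z)}=\sin^2\big(\arcsin\sqrt d+\arcsin\sqrt z\big).$$

This is false for $z$ slightly above $\kappa_0^{-2}$, which proves (13).

Apply Lemma 5 with the matrix $P$. Whp, the signal perturbations $\pm P(x'-x)/2$ have norm at most $\epsilon\sqrt n$. Since $AP=A$, they give both signals the measurement $A(x+x')/2$. The last step of that lemma now proves the bound on $\rho^*_{\rm sig}$.

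If $\|A\|\le1$, then $\rho^*\ge\rho^*_{\rm sig}$. If $AA^T=I$, the two are equal. For flat sequences with orthonormal rows, Theorem 1 and the calculation in Section 4.2 give the matching upper bound. ∎

### A.7 Flatness of the Random Examples

We use two standard concentration inequalities (Ledoux, 2001). An $L$-Lipschitz function on $SO(n)$, with the Frobenius metric, has tails at most $2e^{-cnt^2/L^2}$ about its mean. A convex $L$-Lipschitz function of independent Bernoulli variables has tails at most $Ce^{-ct^2/L^2}$.

For $M=O^TDO$, condition on $D$. We may take $O\in SO(n)$. Each entry of $R_0$ is an $O(1)$-Lipschitz function of $O$, and $\mathbb ER_0=(n^{-1}\operatorname{tr}R_0)I$. This gives the diagonal condition in (2). It also shows that the entrywise $\ell_{100}$ norm of the off-diagonal part has mean $O(n^{-0.48})$. That norm is itself $O(1)$-Lipschitz, so it is $O(n^{-0.48})$ except with probability $2e^{-cn^{0.04}}$.

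For random rows, $M=F^T\operatorname{diag}(\chi)F$. Here $F$ is orthogonal with entries $O(n^{-1/2})$, and $\chi$ has i.i.d. Bernoulli$(\alpha)$ entries. Hoeffding's inequality gives the diagonal condition and the same mean bound for the off-diagonal part of $M$. The map $\chi\mapsto M$ is 1-Lipschitz into the entrywise $\ell_2$ norm and $O(n^{-1/2})$-Lipschitz into the entrywise $\ell_\infty$ norm. It is therefore $O(n^{-0.49})$-Lipschitz into $\ell_{100}$. The required bound thus fails with probability at most $Ce^{-cn^{0.02}}$.

In both cases, Borel–Cantelli gives (2) almost surely, for all rational $\omega$. ∎

## References

Antun, V., Renna, F., Poon, C., Adcock, B., and Hansen, A. C. On instabilities of deep learning in image reconstruction and the potential costs of AI. *PNAS*, 2020.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

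Barg, A., Mazumdar, A., and Wang, R. Restricted isometry property of random subdictionaries. arXiv:1506.06345, 2015.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Burger, M., Kabri, S., Kutyniok, G., Lee, Y., and Weigand, L. Explainable learning based regularization of inverse problems. arXiv:2512.08758, 2025.

Candès, E., Romberg, J., and Tao, T. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

Darestani, M. Z., Chaudhari, A. S., and Heckel, R. Measuring robustness in deep learning based compressive sensing. *ICML*, 2021.

Dudeja, R., Sen, S., and Lu, Y. M. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*, 2024.

Farrell, B. Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. *J. Fourier Anal. Appl.*, 2011.

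Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.*, 1975.

Genzel, M., Macdonald, J., and März, M. Solving inverse problems with deep neural networks – robustness included? *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023.

Haikin, M., Zamir, R., and Gavish, M. Random subsets of structured deterministic frames have MANOVA spectra. *PNAS*, 2017.

Krainovic, A., Soltanolkotabi, M., and Heckel, R. Learning provably robust estimators for inverse problems via jittering. arXiv:2307.12822, 2023.

Kunisky, D. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

Magsino, M., Mixon, D. G., and Parshall, H. Kesten–McKay law for random subensembles of Paley equiangular tight frames. *Constr. Approx.*, 2021.

Nica, A. and Speicher, R. On the multiplication of free N-tuples of noncommutative random variables. *Amer. J. Math.*, 1996.

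Raj, A., Bresler, Y., and Li, B. Improving robustness of deep-learning-based image reconstruction. *ICML*, 2020. arXiv:2002.11821.

Rosenthal, H. P. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

Tropp, J. A. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

von Soosten, P. and Warzel, S. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.

Wachter, K. W. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.

Wu, Y. and Verdú, S. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.
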